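# Greedy Sparse Optimal Transport Is as Slow as Monte Carlo, Even with a Gaussian Kernel in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Manupriya et al. (2024a) compute sparse plans for MMD-regularized unbalanced optimal transport by orthogonal matching pursuit (OMP). We determine the worst-case convergence exponent of this method in their default setting, which has no ridge term. A standard argument bounds the error after $K$ selections by $O(1/K)$. With a Gaussian kernel in fixed dimension one expects much better, since both the best $K$-sparse plan and OMP with signed weights converge faster than any power of $K$. We show that this expectation is false. For every $\eta>0$ there are instances in the unit ball of dimension $O(\eta^{-3})$ on which OMP has error at least $K^{-1-\eta}$, although a plan with $O(\log K)$ entries has error zero. The bound extends to uniform marginals and to stochastic OMP. The proof builds a counter out of nearly coincident points and forces the algorithm to run through it.

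## 1. Introduction

Transport plans with few nonzero entries are easier to interpret and cheaper to use than dense ones. Sparsity can be encouraged by a quadratic penalty (Blondel et al., 2018) or imposed as a constraint (Liu et al., 2023). Manupriya et al. (2024a) impose it in unbalanced optimal transport (UOT) with maximum mean discrepancy (MMD) penalties on the marginals (Manupriya et al., 2024b). Their algorithms grow the support one entry at a time and re-optimize all weights after each addition.

Their guarantees come from weak submodularity and depend on a restricted strong concavity parameter. This parameter is zero when there is no ridge term, which is the default in their experiments (Section 2.3). The Frank–Wolfe argument still gives error $O(1/K)$, the Monte Carlo rate for squared MMD. That argument ignores the smoothness of the kernel, and the classical example showing it to be tight needs about $K$ nearly orthogonal feature vectors. A Gaussian kernel on a fixed ball has no such family, so a much better analysis seems possible.

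**Contributions.** We show that no such analysis exists.

- With a Gaussian kernel of fixed bandwidth, OMP can have error $K^{-1-\eta}$ in a dimension that depends only on $\eta$. Thus the exponent $1$ is optimal among bounds that hold in every fixed dimension, even if their constants depend arbitrarily on the dimension.
- On these instances the optimal plan has $O(\log K)$ entries. OMP therefore needs exponentially more selections than the optimum has entries.
- The bound holds for uniform marginals and for the stochastic algorithm of Manupriya et al. (2024a). It also applies to the prototype selection method ProtoDash (Gurumoorthy et al., 2019).

The appendix contains the proofs.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$. Throughout, $k(x,y)=e^{-\|x-y\|^2/2}$, with reproducing kernel Hilbert space $\mathcal H$, and all data lie in the unit ball of $\mathbb R^d$. Our instances fit into arbitrarily small balls, so rescaling gives the same lower bounds for any fixed bandwidth.

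### 2.1 Unbalanced Optimal Transport

Let $\mu,\nu$ be probability vectors on finite sets $X,Y$ with Gram matrices $G_1,G_2$, and let $C\ge0$ be a cost matrix. For $\gamma\ge0$, put
$$\mathcal U(\gamma)=\langle C,\gamma\rangle+\lambda_1\|\gamma\mathbf 1-\mu\|_{G_1}^2+\lambda_1\|\gamma^\top\mathbf 1-\nu\|_{G_2}^2+\tfrac{\lambda_2}{2}\|\gamma\|^2 .$$
We take $\lambda_1>0$ and $\lambda_2=0$, and write $\mathcal U^*=\min_{\gamma\ge0}\mathcal U(\gamma)$. Let $\gamma_S$ minimize $\mathcal U$ over plans supported in $S$, and let $F(S)=\mathcal U(0)-\mathcal U(\gamma_S)$. The problem GenSparseUOT is to maximize $F(S)$ subject to $|S|\le K$.

### 2.2 Greedy Algorithms

*OMP* starts from $S_0=\emptyset$. It obtains $S_{t+1}$ by adding the entry outside $S_t$ at which $-\nabla\mathcal U(\gamma_{S_t})$ is largest.

Manupriya et al. (2024a) use OMP and two variants. Their Algorithm 1, *stochastic OMP*, scans only a fresh random sample of $|X||Y|K^{-1}\log(1/\epsilon)$ entries in each step. Their Algorithm 2 handles matroids. Under the constraint $|S|\le K$, it adds a random one of the $K-t$ best remaining entries.

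### 2.3 Restricted Strong Concavity and Two Benchmarks

The guarantees of Manupriya et al. (2024a) depend on a ratio $u_{2K}/\tilde U_1$ of restricted concavity and smoothness parameters. Their Lemma 3.1 asserts that this ratio is positive. This fails when $\lambda_2=0$ and $|X|,|Y|\ge2$. The two perfect matchings of a $2\times2$ submatrix have equal marginals, so $\mathcal U$ is affine between them and $u_{2K}=0$.

The following two bounds remain available. Both follow from standard arguments, and we claim no novelty for them.

**Proposition 2.1.** *On every instance:*

*(a) OMP satisfies $\mathcal U(\gamma_{S_K})-\mathcal U^*\le 8e^4\lambda_1/K$.*

*(b) For every integer $p\ge0$, some plan with at most $2\binom{p+d}{d}+2$ entries satisfies $\mathcal U(\gamma)-\mathcal U^*\le 2(1+e^2)^2\lambda_1/(p+1)!$.*

By (b), the best $K$-sparse plan has error $\exp(-\Omega(K^{1/d}\log K))$ for fixed $d$.

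## 3. Proposed Construction

**Theorem 3.1.** *For every $\eta\in(0,1]$ there is $d=O(\eta^{-3})$ such that the following holds for all large $K$. There are a set $X$ of $O_\eta(K\log K)$ points in the unit ball of $\mathbb R^d$ and a probability vector $\mu$ on $X$ with $O_\eta(\log K)$ nonzero entries. Let $Y=X$ and $\nu=\mu$, and let $C$ be any cost that vanishes exactly on the diagonal. Then $\mathcal U(\operatorname{diag}\mu)=0$, but every run of OMP satisfies*
$$\mathcal U(\gamma_{S_K})\ \ge\ \lambda_1K^{-1-\eta}.$$
*For $d=18$ the same holds with $\eta$ replaced by an absolute constant.*

Since $\mathcal U(0)\le2\lambda_1$, the approximation ratio for $F$ is at most $1-\frac12K^{-1-\eta}$, even against an optimum with a logarithmic budget. For the minimization of $\mathcal U$, the ratio is infinite.

The bound does not rely on zero weights or on scanning all entries.

**Theorem 3.2.** *Let $\eta,d,K$ be as in Theorem 3.1. Fix $\lambda_1>0$ and $\epsilon,\vartheta\in(0,1)$, and use the squared Euclidean cost. There is an instance with $X=Y$ and uniform marginals on which a plan with $O_\eta(\log K)$ entries has $\mathcal U\le\vartheta$, while*
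$$\mathcal U(\gamma_{S_K})\ge\tfrac12\lambda_1K^{-1-\eta}$$
*for OMP, for Algorithm 2 under the constraint $|S|\le K$, and, with probability at least $1-\vartheta$, for stochastic OMP.*

### 3.1 Reduction to One Marginal

Take $X=Y$, $\mu=\nu$ and $C$ as in Theorem 3.1. For a diagonal plan $\gamma=\operatorname{diag}(z)$, define the *residual*
$$f=\sum_{p\in X}(\mu_p-z_p)\,k(p,\cdot).$$
Then
$$\mathcal U(\gamma)=2\lambda_1\|f\|_{\mathcal H}^2,\qquad -\partial_{pp'}\mathcal U(\gamma)=2\lambda_1\big(f(p)+f(p')\big)-C_{pp'}.$$
A vector $z\ge0$ supported in a set $Q$ is optimal for $Q$ exactly when
$$f\le0\ \text{ on }Q,\qquad f=0\ \text{ on }\operatorname{supp}z. \tag{1}$$

As long as $\max_Xf>0$, OMP therefore selects a new diagonal entry $(p,p)$, where $p$ maximizes $f$. This is the ProtoDash iteration, and we speak of selecting the point $p$. Rescaling $\mu$ does not change the selections, so we normalize it only at the end.

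### 3.2 A Counter That Never Reuses an Atom

We first build a system of blocks, each of which holds one vector, called an atom, at a time. The blocks are arranged in levels that act as the digits of an odometer. A move at one level makes every block of the next level move.

OMP remembers everything it has selected, so each move must use a new atom. For this reason an atom records the digits above it. From one level to the next, the number of moves grows by a factor $B$, while their squared size shrinks by only $O(B)$. This balance produces the exponent $1$. Occasional checkpoint levels summarize all earlier digits, which keeps the scores within a small range.

Fix an integer $P\ge1$. Let $\ell$ be a sufficiently large integer in terms of $P$, and set
$$A=100,\quad B=2^P,\quad \Gamma=A^2\sqrt B,\quad J=P+6,\quad L=P\ell,\quad \delta=2^{-\ell}.$$

**Levels and words.** Split the levels $1,\dots,L$ into $P$ consecutive groups of size $\ell$. The first level of each group is a *checkpoint*, and the others are *ordinary*. Level $j$ has blocks $(j,c)$ for $c\in[B_j]$, where $B_j=1$ at checkpoints and $B_j=B$ otherwise. Define scales by
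$$\sigma_1=1,\qquad \sigma_{j+1}=\hat\sigma_j/\Gamma,\qquad \hat\sigma_j=\begin{cases}\delta\sigma_j&j\text{ a checkpoint},\\ \sigma_j&j\text{ ordinary}.\end{cases}$$

A *word* of length $j\in\{0,\dots,L\}$ is an element of $[B_1]\times\dots\times[B_j]$. We write $\pi^j$ for the prefix of $\pi$ of length $j$, and $\pi\cdot c$ for $\pi$ followed by $c$. We set $\pi_j=0$ for $j>|\pi|$.

**Codes.** Let $E$ be an orthogonal sum of Euclidean spaces, called *channels*. Each group has one channel for its checkpoint and $J$ further channels that its ordinary levels use cyclically. Write $E_j$ for the channel of level $j$, and $q\sim j$ if $E_q=E_j$.

Every word $\pi$ of length $j\ge1$ receives a unit vector $R(\pi)\in E_j$, subject to two rules.

- At an ordinary level, $R(\pi)$ depends only on the last digit. Different digits give inner products of absolute value at most $1/10$.
- At a checkpoint, different words give inner products at most $1-\delta$.

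We also put $R(\pi\cdot0)=0$. Such codes exist with $\dim E=O(P^3)$ (Appendix A1.2).

**Atoms.** Let $b(i)$ be the last checkpoint strictly before level $i$, with $b(1)=0$. The atoms of block $s=(i,c)$ are a *root* and all words $\pi$ with $b(i)\le|\pi|\le i-1$. They form a tree. The parent of $\pi$ is the root if $|\pi|=b(i)$, and is $\pi^{|\pi|-1}$ otherwise. The *leaves* are the words of length $i-1$.

For $i\ge2$ and $b(i)\le j<i$, put
$$\rho_{ij}=A^{i-j}\sigma_i/\Gamma,\qquad \beta_{ij}=\rho_{ij}\hat\sigma_j=(A\Gamma)^{i-j}\sigma_i^2/\Gamma .$$
The root has vector $0$, and the word $\pi$ has vector
$$a_s(\pi)=\sum_{j=b(i)}^{|\pi|}\rho_{ij}R(\pi^j)+\mathbb 1[\pi\text{ is a leaf}]\,\varphi_s(\pi),$$
where
$$\varphi_s(\pi)=\sigma_i\big(R(\pi\cdot(c-1))-R(\pi\cdot c)\big)$$
is its *flag*. Sums over $j$ of this form are empty when $i=1$.

**States.** Given a word $\tau$, the *goal* of block $(i,c)$ is $\tau^{\min(i-1,|\tau|)}$, or the root if that word is shorter than $b(i)$. In a *state at $\tau$*, every block holds its goal or the parent of its goal. In the second case the block is *late*. For $i\le|\tau|+1$ we require that block $(i,c)$ be late exactly when $c>\tau_i$. The *initial state* is the state at the empty word, in which every block holds its root.

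Let $G$ be a symmetric matrix indexed by the blocks, with unit diagonal and entries in $[1-A^{-3}/B,\,1]$. If block $t$ holds the vector $u_t$, the *field* at block $s$ is
$$g_s=-\sum_tG_{st}u_t.$$

In a state at $\tau$, collect the flags of level $j$ and the terms $\rho_{ij}R(\tau^j)$ into a vector $h_{s,j}\in E_j$, so that $g_s=\sum_jh_{s,j}$. Then $h_{s,j}=0$ for $j>|\tau|$. For $j\le|\tau|$,
$$h_{s,j}=\sigma_j\sum_{c\le\tau_j}G_{s,(j,c)}\big(R(\tau^{j-1}\!\cdot c)-R(\tau^{j-1}\!\cdot(c-1))\big)-r_{s,j}R(\tau^j). \tag{2}$$
Here $r_{s,j}$ is the sum of $G_{st}\rho_{ij}$ over the blocks $t=(i,c)$ with $b(i)\le j<i$ that hold a word of length at least $j$.

If $j<|\tau|$, these are the blocks $(j+1,c)$ with $c\le\tau_{j+1}$, together with all blocks having $i\ge j+2$ and $b(i)\le j$. In that case $h_{s,j}$ depends only on $\tau^{j+1}$, and we denote it by $H_s(\tau^{j+1})$.

**Scores.** Define reference fields and thresholds by
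$$\bar g_{s,j}(\pi)=\sum_{q<j,\ q\sim j}H_s(\pi^{q+1}),\qquad T_{s,j}=\begin{cases}G_{s,(j,1)}\sigma_j-\hat\sigma_j/2&j\text{ a checkpoint},\\ \sigma_j/2&j\text{ ordinary}.\end{cases}$$
The root has score $0$. In block $s=(i,c)$, the word $\pi$ has score
$$\Phi_s(\pi)=\sum_{j=b(i)}^{|\pi|}I_j+\mathbb 1[\pi\text{ is a leaf}]\,I_i,$$
where
$$I_j=\rho_{ij}\big(\langle g_s-\bar g_{s,j}(\pi),R(\pi^j)\rangle-T_{s,j}\big)\qquad(j<i),$$
$$I_i=\langle g_s-\bar g_{s,i}(\pi),\varphi_s(\pi)\rangle+2\sigma_i^2\,\mathbb 1[c=1].$$
For $j<i$, the term $I_j$ depends on $\pi$ only through $\pi^j$. Moreover,
$$\Phi_s(\pi)=\langle g_s,a_s(\pi)\rangle-\kappa_s(\pi),$$
where the *price* $\kappa_s(\pi)$ does not depend on the state.

The *gain* of a late block is the score of its goal minus the score of the atom it holds.

**Lemma 3.3.** *In any state at $\tau$, a block of level $i$ has the following properties.*

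*(a) Its goal outscores every other atom by at least $\sigma_i^2$.*

*(b) If it is late, the atom it holds outscores every other atom outside the subtree of the goal by at least $\sigma_i^2$.*

*(c) If it is late and $i\ge2$, its gain is at least $44\sigma_i^2$. If in addition its goal is a leaf, its gain is at most $56\sigma_i^2$.*

*(d) If $i\le|\tau|+1$ and it is the first late block of its level, its gain exceeds that of every other late block of the level by at least $\sigma_i^2/2$.*

### 3.3 Running the Counter

Give each block $s$ of level $i$ the weight $w_s=2^{-i}\sigma_i^2$. The *priority* of an atom is its score minus the score of the atom held by its block, divided by $w_s$.

Initially, exactly the roots are *selected*. In a state at $\tau$ with a late block, the *legal moves* are as follows.

1. If some block of level at least $|\tau|+2$ is late, any such block selects and holds its goal.
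2. Otherwise, take the late block $(i,c)$ with the largest $i$, and then the smallest $c$. It selects and holds its goal, and the word becomes $\tau^{i-1}\cdot c$. Each block of a level $i'>i$ falls back to $\tau^{i-1}$, or to its root if $i-1<b(i')$.

**Lemma 3.4.** *Legal moves lead to states. Every maximal sequence of legal moves from the initial state has length at least $B^{L-P}$. In each state reached:*

*(a) All held atoms are selected, and every other selected atom has priority at most $-2$.*

*(b) If some block is late, the best legal move has priority at least $4$. It exceeds by at least $1$ the priority of every atom that is not a legal move.*

Put $Z=2^L(2A^2\Gamma)^\ell$ and $w_{\min}=\min_sw_s$.

**Lemma 3.5.** *All atoms $\pi,\pi'$ of blocks $s,t$ satisfy*
$$|\langle a_s(\pi),a_t(\pi')\rangle|\le Z\min(w_s,w_t),\qquad |\kappa_s(\pi)|\le Zw_s .$$
*Moreover, $Z\le2^{30L}$ and $w_{\min}\ge B^{-L}2^{-30L}$.*

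### 3.4 Realizing the Counter with a Gaussian Kernel

**Sites.** Assign distinct *sites* $x_s\in\mathbb R^2$ to the blocks, placing block $(1,1)$ at the origin. Add two *anchor* sites $x_+$ and $x_-=-x_+$. There are $N\le BL+2$ sites in total.

We take the sites from a small square grid, and from now on $G$ is their Gram matrix. Appendix A1.2 shows that the entries of $G$ meet the requirement of Section 3.2, and that
$$N\le Z,\qquad \lambda_{\min}(G)\ge1/Z. \tag{3}$$
It is essential that there are only $O_P(L)$ sites, because this keeps the conditioning of $G$ subexponential in $L$.

**Points.** Set
$$v=w_{\min}Z^{-20},\quad \omega^2=w_{\min}Z^{-10},\quad m_*=Z^{-3},\quad m_\pm=1,$$
and let $m_s=w_sZ^{-10}$ for each block $s$. Define $\zeta_*>0$ and $\zeta_s(\pi)$ by
$$m_*\big(e^{\zeta_*^2}-1\big)=v,\qquad G_{s+}\,m_*\big(1-e^{-\zeta_*\zeta_s(\pi)}\big)=v\,\kappa_s(\pi)/w_s. \tag{4}$$

The set $X\subset\mathbb R^2\times(E\times\mathbb R)$ consists of the following points $p=(x_s,\xi)$.

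- Each site, including each anchor, has a *root point* $(x_s,0)$.
- Each non-root atom $\pi$ of block $s$ has the point with $\xi=(\omega a_s(\pi)/w_s,\ \zeta_s(\pi))$.
- There is one *hidden point* $p_*=(x_+,\xi_*)$, with $\xi_*=(0,-\zeta_*)$.

The unnormalized marginal is
$$\mu=\sum_{\text{sites }s}m_s\delta_{(x_s,0)}-m_*\delta_{(x_+,0)}+m_*e^{\zeta_*^2/2}\delta_{p_*}.$$
It is a nonnegative measure with $N+1$ atoms and total mass between $2$ and $3$.

The hidden point has two roles. As long as it is not selected, it keeps the error large. Through (4), it also makes every atom pay its price.

Anchors always hold their root points. Given a state, define $\psi=\Phi_s(\pi)/w_s$ at the point of atom $\pi$ of block $s$. Set $\psi=0$ at all root points and $\psi(p_*)=1$.

**Lemma 3.6.** *Consider a state in which site $s$ holds the point $p_s$. There are positive weights on the held points whose residual $f$ vanishes at all of them and satisfies*
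$$f(p)=v\big(\psi(p)-\psi(p_s)+O(Z^{-4})\big)$$
*for every $p\in X$ at site $s$. The implied constant is absolute.*

**Lemma 3.7.** *The first $N$ points selected by OMP are the root points.*

By these two lemmas, OMP performs a complete run of the counter before it selects the hidden point. Appendix A2.6 deduces Theorem 3.1.

## 4. Related Works

Weak submodularity is due to Das and Kempe (2018). Elenberg et al. (2018) derived it from restricted strong concavity, and Gurumoorthy et al. (2019) treated nonnegative weights. Thiery and Ward (2023) and Fu et al. (2026) improved the guarantees under matroid constraints. These results are stated in terms of a positive submodularity ratio. The geometric rates of Khanna et al. (2021) for kernel sampling likewise depend on conditioning assumptions.

The $O(1/K)$ rate is standard for Frank–Wolfe methods and nonnegative matching pursuit (Jaggi, 2013; Locatello et al., 2017). The matching example of Jaggi (2013) uses orthogonal atoms, and on it every sparse solution is poor. Proposition 2.1(b) is the usual moment-matching argument behind positively weighted kernel quadrature (Hayakawa et al., 2022).

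The closest positive result is that of Siegel and Xu (2022). They show that OMP with signed weights attains any polynomial rate at which the metric entropy of the dictionary's convex hull decays. For Gaussian features on a ball, this gives every polynomial rate. They ask whether a greedy method can do the same with $\ell_1$-bounded coefficients. Theorem 3.1 rules out nonnegative OMP as such a method. Entropy-based rates were recently proved for other greedy quadrature rules with signed weights (arXiv:2612.30488).

Kernel herding is a Frank–Wolfe method (Bach et al., 2012), and its corrective variants converge quickly in experiments, including with Gaussian kernels (Tsuji et al., 2022). Tsuji and Tanaka (2021) bound the error of fully corrected weights by an interpolation error at the chosen nodes, but do not analyze the choice of nodes. Grünewälder (2022) gives a slow example for herding without corrections, using a specially constructed kernel. We know of no earlier polynomial lower bound for nonnegative OMP with a Gaussian kernel on a fixed compact domain.

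Forcing an algorithm through a counter goes back to Klee and Minty (1972). Gadgets with geometrically varying weights that restart one another appear in Vattani's (2011) lower bound for $k$-means. Nesterov (2004, Section 3.3) presents an example on which Kelley's method, which also retains all past information, is exponential in the dimension. The construction here must use a new atom in every move, keep the ambient dimension fixed, and lose almost nothing in the exponent.

## 5. Conclusion

Without a ridge term, the worst-case convergence exponent of OMP for sparse MMD-UOT with a Gaussian kernel lies between $1$ and $1+O(d^{-1/3})$ in dimension $d$. The best sparse plans converge faster than any power.

The result is a worst-case statement. The instance depends on $K$, and the constants are very large. Along the run, the plan has only $O(\log K)$ positive entries, so almost all of the budget goes to entries that later receive weight zero. The bound therefore does not cover methods that delete entries. It also leaves open selection by exact marginal gain, the column-wise constraint, and the exact exponent in small dimensions.

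## A1. Background

### A1.1 Proof of Proposition 2.1

Let $\gamma^*$ be optimal, with total mass $M$. Since $e^{-2}\le k\le1$ on the unit ball, every partial derivative of $\mathcal U$ at $\gamma^*$ is at least $4\lambda_1(e^{-2}M-1)$. These derivatives vanish on the support of $\gamma^*$, so $M\le e^2$.

(a) Let $\Delta_t=\mathcal U(\gamma_{S_t})-\mathcal U^*$, and suppose $\Delta_t>0$. Convexity and $\langle\nabla\mathcal U(\gamma_{S_t}),\gamma_{S_t}\rangle=0$ give
$$\Delta_t\le\langle-\nabla\mathcal U(\gamma_{S_t}),\gamma^*\rangle.$$
Hence the selected entry has negative gradient at least $e^{-2}\Delta_t$. The second derivative along any entry is $4\lambda_1$, so
$$\Delta_{t+1}\le\Delta_t-\Delta_t^2/(8e^4\lambda_1).$$
Thus $1/\Delta_t$ grows by at least $1/(8e^4\lambda_1)$ in each step.

(b) Write $k(x,y)=\sum_\alpha\phi_\alpha(x)\phi_\alpha(y)$, where $\phi_\alpha(x)=e^{-\|x\|^2/2}x^\alpha/\sqrt{\alpha!}$. Carathéodory's theorem for cones gives a plan of the stated size that has the same cost and mass as $\gamma^*$, and whose two marginals have the same integrals of all $\phi_\alpha$ with $|\alpha|\le p$. On the unit ball, $\sum_{|\alpha|>p}\phi_\alpha(x)^2\le1/(p+1)!$. So the remaining features contribute at most $(1+M)^2/(p+1)!$ to each squared MMD. ∎

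### A1.2 Codes and Sites

**Ordinary channels.** Take $B$ random sign vectors, normalized to unit length, in dimension $\lceil400\ln B\rceil$. By Hoeffding's inequality and a union bound, with positive probability all their pairwise inner products have absolute value at most $1/10$.

**Checkpoint channels.** Let $n=3P^2$. Take a grid of spacing $\sqrt{2\delta}$ in $[0,n^{-1/2}]^n$, and lift it to the upper unit hemisphere of $\mathbb R^{n+1}$. The lifted points have pairwise inner products at most $1-\delta$. There are at least $(2n\delta)^{-n/2}$ of them, which exceeds $2^{P^2\ell}=B^L$ for large $\ell$.

Altogether, $\dim E=O(P^3)$. For $P=1$, the seven ordinary channels can be planes with orthonormal codes. The only checkpoint is then level $1$, which has a single word and needs one dimension. This gives $d=2+15+1=18$.

**Sites.** Use an $n\times n$ grid centered at the origin, with $n=O(\sqrt N)$ odd and $n^2\ge N$. Let its diameter be any fixed positive number at most $(A^3B)^{-1/2}$. Then all entries of $G$ lie in $[1-A^{-3}/B,1]$.

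Let $G_0$ be the Gram matrix of one side $t_1,\dots,t_n$ of the grid, whose spacing is $\Delta=\Theta_P(1/n)$. For $y\in\mathbb R^n$,
$$y^\top G_0y=\sum_{q\ge0}\frac1{q!}\Big(\sum_iy_ie^{-t_i^2/2}t_i^q\Big)^2 .$$
The coefficients of each Lagrange polynomial for these nodes have $\ell_1$-norm at most $(2/\Delta)^n$. Using the terms with $q<n$, we obtain
$$y_i^2\le e\,(2/\Delta)^{2n}\,n!\;y^\top G_0y.$$
The matrix $G$ is a principal submatrix of $G_0\otimes G_0$. Therefore
$$\lambda_{\min}(G)\ge\exp\big(-O_P(\sqrt L\log L)\big).$$
Since $Z\ge2^L$, (3) holds for large $\ell$.

## A2. Proofs of the Main Results

### A2.1 Proof of Lemma 3.3

Fix a state at $\tau$ and a block $s=(i,c)$. Let $D_j=R(\tau^j)$ for $j\le|\tau|$, and $D_j=0$ otherwise.

**Step 1: the field.** We have $\sigma_{i'}=\Gamma^{j-i'}\hat\sigma_j$ whenever $b(i')\le j<i'$. Hence
$$0\le r_{s,j}\le B\sum_{q\ge1}A^q\Gamma^{-q-1}\hat\sigma_j\le2A^{-3}\hat\sigma_j .$$
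At a checkpoint, (2) reads
$$h_{s,j}=(G_{s,(j,1)}\sigma_j-r_{s,j})D_j.$$
At an ordinary level, the sum in (2) telescopes when the entries of $G$ are replaced by $1$. This replacement changes $h_{s,j}$ by at most $2A^{-3}\sigma_j$, so
$$\|h_{s,j}-\sigma_jD_j\|\le4A^{-3}\sigma_j.$$
In particular, every $h_{s,j}$ and every $H_s(\pi^{j+1})$ has norm at most $2\sigma_j$.

**Step 2: clean levels.** For an atom $\pi$, let $e_j$ be the projection of $g_s-\bar g_{s,j}(\pi)$ onto $E_j$. That is,
$$e_j=\sum_{q\sim j}h_{s,q}-\sum_{q<j,\ q\sim j}H_s(\pi^{q+1}). \tag{5}$$
The two terms of index $q<j$ cancel whenever $\pi^{q+1}$ is a prefix of $\tau$. Call level $j$ *clean* if this holds for all $q<j$ with $q\sim j$.

Checkpoints are always clean and have $e_j=h_{s,j}$. At a clean ordinary level,
$$\|e_j-\sigma_jD_j\|\le4A^{-3}\sigma_j+4\Gamma^{-J}\sigma_j\le A^{-2}\sigma_j. \tag{6}$$

We obtain the following bounds at clean levels, where $j<i$.

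- (i) If $\pi^j$ is a prefix of $\tau$, then $|I_j-\beta_{ij}/2|\le A^{-2}\beta_{ij}$.
- (ii) If $j$ is the first index $\ge b(i)$ for which $\pi^j$ is not a prefix of $\tau$, then $I_j\le-\beta_{ij}/3$. Indeed, at an ordinary level $\langle D_j,R(\pi^j)\rangle\le1/10$. At a checkpoint this inner product is at most $1-\delta$, which gives $I_j\le(\frac12-G_{s,(j,1)})\beta_{ij}$.
- (iii) If $j$ is ordinary, then $I_j\le\beta_{ij}$.
- (iv) If level $i$ is clean, then $|I_i|\le5\sigma_i^2$.

**Step 3: the path to the goal.** This path consists of the root and the atoms that are prefixes of $\tau$. For such atoms all levels are clean.

Suppose $i\ge2$. The step to a non-leaf of length $j\le i-2$ raises the score by at least $\beta_{ij}/3\ge44\sigma_i^2$. The step to a leaf raises it by $I_{i-1}+I_i$. Since $\beta_{i,i-1}=100\sigma_i^2$, bound (i) gives
$$|I_{i-1}-50\sigma_i^2|\le0.01\sigma_i^2.$$
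Together with (iv), this proves (c).

For $i=1$, the only non-root atom has score $2$ in the initial state. In every other state its score is $2-(1-r_{s,1})\ge1$. So in all cases each step of the path raises the score by at least $\sigma_i^2$.

For (d), we may assume that $i$ is ordinary. The late blocks of level $i$ are those with $c>\tau_i$. If $\tau_i=0$, then $e_i=0$ and $I_i=2\sigma_i^2\,\mathbb 1[c=1]$. If $\tau_i\ge1$, then (6) gives $I_i\ge0.89\sigma_i^2$ for $c=\tau_i+1$, and $I_i\le0.21\sigma_i^2$ for larger $c$. The terms $I_{i-1}$ differ by at most $0.02\sigma_i^2$ between the blocks. This proves (d).

**Step 4: atoms off the path.** Let $j\ge b(i)$ be the first index for which $\pi^j$ is not a prefix of $\tau$. The score of $\pi$, minus the score of its last ancestor on the path, is the sum of its terms $I_{j'}$ with $j'\ge j$.

Level $j$ is clean, so $I_j\le-\beta_{ij}/3$. Now let $j'>j$. If $j'$ is a checkpoint, it is clean. Otherwise, every $q\sim j'$ is an ordinary level after $b(i)$, and the terms of (5) with $q\le j-2$ cancel by the choice of $j$. In particular, $j'$ is clean if $j'\le j+J-2$.

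Suppose that $j'$ is not clean, so that $j'\ge j+J-1$. The surviving terms of (5) have ordinary indices $q\ge j-1$, and these satisfy $\sigma_q\le\Gamma\hat\sigma_j$. Summing two geometric series gives
$$\|e_{j'}\|\le5\Gamma\hat\sigma_j.$$
In $I_{j'}$, this vector is paired with one of norm at most $2\Gamma A^{j-j'}\rho_{ij}$. The thresholds are positive. Since $\Gamma^2\le A^{J-2}$, the levels that are not clean contribute at most
$$\sum_{j'\ge j+J-1}10\,\Gamma^2A^{j-j'}\beta_{ij}\le0.11\beta_{ij},$$
apart from the constant $2\sigma_i^2$ in $I_i$.

By (iii), the clean levels strictly between $j$ and $i$ contribute at most $0.01\beta_{ij}$. The term $I_i$ if level $i$ is clean, or its constant if not, contributes at most $5\sigma_i^2\le0.05\beta_{ij}$. The total is at most
$$\big(-\tfrac13+0.17\big)\beta_{ij}\le-\sigma_i^2.$$

Thus scores rise along the path, and every atom off the path scores at least $\sigma_i^2$ less than its last ancestor on the path. This proves (a) and (b). ∎

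### A2.2 Proof of Lemma 3.4

Order words lexicographically, with each word preceding its extensions. We maintain the following invariant for every block. Its selected atoms are closed under taking parents and include the held atom. They include the goal only if the goal is held. None of them is a word that comes after $\tau$.

A move of type 1 clearly gives a state at $\tau$ and preserves the invariant.

Consider a move of type 2, so that $c=\tau_i+1$. If $|\tau|<L$, then $i=|\tau|+1$ and $c=1$. If $|\tau|=L$, then $i$ is the last position with $\tau_i<B_i$. In both cases $\tau'=\tau^{i-1}\cdot c$ is the successor of $\tau$.

The blocks of levels at most $i$ keep their goals, and only the moving block stops being late. A block of a later level was not late, so the atom it falls back to is its previously held atom or an ancestor of it. That atom is therefore selected. The new goal of this block is either the root, which it now holds, or $\tau'$. In the latter case it holds the parent of $\tau'$, and $\tau'$ is unselected because it comes after $\tau$.

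We thus obtain a state at $\tau'$ satisfying the invariant. A late block exists until the last word is reached. The run therefore visits all $B^{L-P}$ words of length $L$, and each visit requires a move.

(a) By the invariant, a late block has no selected atom in the subtree of its goal. Apply Lemma 3.3(a) and (b), using $\sigma_i^2/w_s=2^i\ge2$.

(b) In the initial state, only block $(1,1)$ is late, and its goal has priority $4$. In any other state, Lemma 3.3(c) shows that the goal of a late block of level $i$ has priority at least $44\cdot2^i$. If $i\le|\tau|+1$, the goal is a leaf, and its priority is at most $56\cdot2^i<44\cdot2^{i+1}-1$.

Together with Lemma 3.3(d), this shows that the best legal move beats every goal that is not a legal move by at least $1$. By Lemma 3.3(a), every other atom has priority at least $2$ below that of the goal of its block. ∎

### A2.3 Proof of Lemma 3.5

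For a block of level $i$ we have $i-b(i)\le\ell$, so
$$\|a_s(\pi)\|\le\sum_j\rho_{ij}+2\sigma_i\le A^\ell\sigma_i.$$
Two atoms are orthogonal unless they use channels of a common group. In that case both of their levels lie in $[b,b+\ell]$, where $b$ is the checkpoint of the group. Their scales then differ by a factor of at most $\Gamma^\ell/\delta=(2\Gamma)^\ell$. Since $\sigma_i^2\le2^Lw_s$, the first bound follows.

For $i\ge2$ and the relevant $j$, we have $\|\bar g_{s,j}(\pi)\|\le4\sigma_{b(i)}$ and $T_{s,j}\le\sigma_{b(i)}$. Hence
$$|\kappa_s(\pi)|\le7A^\ell\sigma_i\sigma_{b(i)}\le Zw_s.$$
For $i=1$, the price of the leaf is $-2$.

Finally, $Z\le(8A^4)^L$ and
$$w_{\min}\ge2^{-L}\Gamma^{-2L}\delta^{2P}=B^{-L}(8A^4)^{-L},$$
where $8A^4<2^{30}$. ∎

### A2.4 Proof of Lemma 3.6

By (4) and Lemma 3.5, all the numbers $\zeta_s(\pi)$ exist, and
$$vZ^3/2\le\zeta_*^2\le vZ^3,\qquad |\zeta_*\zeta_s(\pi)|\le4vZ^4,\qquad \zeta_s(\pi)^2\le32vZ^5 .$$
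Consequently, every point of $X$ satisfies $\|\xi\|^2\le2Z^{-9}$ and lies in the ball of radius $1/2$.

The points are distinct. Indeed, a point determines the vector and price of its atom, and by Lemma 3.3(a) any two atoms of a block have different scores in some state.

The kernel factorizes as
$$k\big((x_s,\xi),(x_t,\xi')\big)=G_{st}\,e^{-\|\xi\|^2/2}\,e^{-\|\xi'\|^2/2}\,e^{\langle\xi,\xi'\rangle}.$$
Let $\psi_0$ denote $\psi$ in the initial state, so that $\psi_0=-\kappa_s(\pi)/w_s$ on atoms. By (4), every $p=(x_s,\xi)\in X$ satisfies
$$e^{\|\xi\|^2/2}\int k(p,\cdot)\,d\mu=(Gm)_s+v\psi_0(p). \tag{7}$$

Put the weight $(m_t+y_t)e^{\|\xi_t\|^2/2}$ on each held point $p_t=(x_t,\xi_t)$. Then
$$e^{\|\xi\|^2/2}f(p)=v\psi_0(p)-\sum_tG_{st}m_t\big(e^{\langle\xi,\xi_t\rangle}-1\big)-\sum_tG_{st}y_te^{\langle\xi,\xi_t\rangle}.$$

Anchors have $\xi_t=0$ and contribute nothing to the first sum. For a block $t$, we have $m_t\le Z^{-10}$ and $m_t\omega^2/w_t=v$. If $p$ is the point of atom $\pi$ of block $s$, it follows that
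$$m_t\langle\xi,\xi_t\rangle=v\langle a_s(\pi),u_t\rangle/w_s+O(vZ^{-5}).$$
For the points at anchor sites, the same holds without the first term on the right.

By Lemma 3.5 this quantity is $O(vZ)$. Since $|\langle\xi,\xi_t\rangle|\le2Z^{-9}$, replacing $e^{\langle\xi,\xi_t\rangle}-1$ by $\langle\xi,\xi_t\rangle$ costs $O(vZ^{-8})$ per term. Summing over at most $Z$ sites gives
$$e^{\|\xi\|^2/2}f(p)=v\psi(p)+O(vZ^{-4})-\sum_tG_{st}y_te^{\langle\xi,\xi_t\rangle}, \tag{8}$$
where the error term does not depend on $y$.

Choose $y$ so that (8) vanishes at every held point. The matrix of this linear system is $(G_{st}e^{\langle\xi_s,\xi_t\rangle})_{s,t}$. Expanding the exponential and applying the Schur product theorem shows that it dominates $G$ in the semidefinite order.

Lemma 3.5 gives $|\psi|\le2Z^2$, so (3) yields
$$\|y\|_1=O(vZ^4).$$
Since $m_t\ge vZ^{10}$, all the weights are positive.

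Now subtract (8) at $p_s$ from (8) at $p$. The two sums differ by $O(\|y\|_1Z^{-9})=O(vZ^{-5})$. Removing the factor $e^{\|\xi\|^2/2}$ changes the result by $O(vZ^{-7})$. ∎

### A2.5 Proof of Lemma 3.7

Suppose that only root points have been selected, and that the set $\mathcal T$ of sites with unselected roots is nonempty. Let $z$ be the optimal weights on the roots, and put $f_s=(G(m-z))_s$. By (7),
$$f(p)=e^{-\|\xi\|^2/2}\big(f_s+v\psi_0(p)\big)\qquad\text{for }p=(x_s,\xi).$$

Let $f^*=\max_{s\in\mathcal T}f_s$. By (1) and (3),
$$Z^{-1}\sum_{s\in\mathcal T}m_s^2\le(m-z)^\top G(m-z)=\sum_sm_sf_s\le f^*\sum_{s\in\mathcal T}m_s .$$
Hence
$$f^*\ge Z^{-2}\max_{s\in\mathcal T}m_s\ge vZ^8. \tag{9}$$
It suffices to show that every non-root point has $f(p)<f^*$.

By Lemma 3.3(a) in the initial state, $\psi_0<0$ on all non-root atoms of levels at least $2$. This settles those points. Two points remain: the hidden point $p_*$ and the leaf $p_1$ of level $1$. They have $\psi_0(p_*)=1$ and $\psi_0(p_1)=4$.

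If the root at the site of such a point is already selected, then $f(p)\le4v<f^*$. Otherwise it is enough to check that
$$v\psi_0(p)<f^*\|\xi\|^2/2. \tag{10}$$

For $p_*$, the site $x_+$ then lies in $\mathcal T$, so (9) gives $f^*\ge Z^{-2}$. As $\|\xi_*\|^2\ge vZ^3/2$, (10) holds.

For $p_1$, (10) holds in the first step, because $f^*\ge Z^{-2}$ and $\|\xi\|^2\ge\omega^2=vZ^{10}$. It remains to show that the first step selects the root at the origin, which is the site of $p_1$. In that step $f_s=G_{s+}+G_{s-}+O(Z^{-9})$, and
$$G_{s+}+G_{s-}=2e^{-\|x_+\|^2/2}e^{-\|x_s\|^2/2}\cosh\langle x_s,x_+\rangle\le2e^{-\|x_+\|^2/2}e^{-\|x_s\|^2/4},$$
with equality at the origin. Every other site satisfies
$$\|x_s\|^2/2\ge1-k(x_s,0)\ge\lambda_{\min}(G)\ge1/Z.$$
So the origin wins by a margin of $\Omega(1/Z)$. ∎

### A2.6 Proof of Theorem 3.1

By Lemma 3.7, after $N$ steps OMP has selected exactly the points of the initial state.

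Suppose that its selected points are those of a state reached by legal moves. By Lemmas 3.4(a) and 3.6, the weights of Lemma 3.6 satisfy (1). They are therefore the weights computed by OMP, since the optimum on distinct points is unique.

At the point of each atom, $f/v$ is within $O(Z^{-4})$ of the priority. At $p_*$, it is within $O(Z^{-4})$ of $1$. If some block is late, Lemma 3.4(b) shows that every maximizer of $f$ is a legal move. By induction, OMP follows a maximal sequence of legal moves, and this takes at least $B^{L-P}$ steps.

In the final state, $f(p_*)\ge v/2$ and $f(x_+,0)=0$. Also,
$$\|k(p_*,\cdot)-k((x_+,0),\cdot)\|_{\mathcal H}^2\le\zeta_*^2\le vZ^3.$$
By Cauchy–Schwarz, $\|f\|_{\mathcal H}^2\ge v/(4Z^3)$.

The error never increases along a run, and normalizing $\mu$ divides it by at most $9$. So for every $K\le B^{L-P}$, Lemma 3.5 gives
$$\mathcal U(\gamma_{S_K})\ \ge\ \frac{\lambda_1w_{\min}}{18Z^{23}}\ \ge\ \frac{\lambda_1}{18}\,\big(B^L\big)^{-1-720/P}.$$

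Given $\eta$, take $P=\lceil1440/\eta\rceil$. Given a large $K$, take the least $\ell$ with $B^{L-P}\ge K$. Then $B^L\le B^{2P}K$, so the last bound exceeds $\lambda_1K^{-1-\eta}$ for large $K$.

The dimension is $3+\dim E=O(\eta^{-3})$. The measure $\mu$ has $N+1=O_\eta(\log K)$ atoms, and $|X|=O(NB^L)=O_\eta(K\log K)$. Taking $P=1$ instead gives the statement for $d=18$. ∎

### A2.7 Proof of Theorem 3.2

Call the $K$-step runs of OMP on the instance of Theorem 3.1, with arbitrary tie-breaking, the *ideal runs*. There are finitely many. At each of their steps, the maximizers of the negative gradient are unselected diagonal entries with positive value. They exceed all other entries by a margin that is bounded away from zero over all runs and steps.

Replace each point $p$ by a cluster of $n_p\ge n_0$ distinct points within distance $r$ of $p$. Choose the sizes so that $n_p/\sum_{p'}n_{p'}$ is within $r$ of $\mu_p$, and use the uniform measure on all the new points.

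Suppose that the first $t$ selected entries lie in the cluster pairs of the first $t$ steps of an ideal run. The restricted problem is then a quadratic program in $t$ nonnegative variables. As $r\to0$, its coefficients tend to those of the ideal problem, uniformly in $n_0$ and in the entries chosen within the clusters. The ideal problem is strictly convex. Hence the solution, the objective value and all gradient entries converge uniformly too.

For small $r$, every entry in a maximizing cluster pair therefore has positive negative gradient and beats every entry in a non-maximizing pair. A maximizing pair contains at least $n_0^2$ entries, none of them selected. It follows that each algorithm continues along an ideal run:

- OMP always does so.
- Algorithm 2 does so whenever $n_0^2\ge K$.
- Stochastic OMP does so unless its sample misses a given maximizing pair. Over all $K$ steps, this has probability at most $K\exp(-n_0^2K^{-1}\log(1/\epsilon))$, which is below $\vartheta$ for large $n_0$.

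For small $r$, the final value is at least half that of the ideal run.

Finally, for each $p\in\operatorname{supp}\mu$, put mass $\mu_p$ on one diagonal entry of its cluster. This plan has $O_\eta(\log K)$ entries, and its value tends to $0$ as $r\to0$. ∎
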